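# The computational cost of pricing carpool rides truthfully under crashes and road closures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the carpool matching (CaMa) problem of Li, Nie and Liu when travel is uncertain. Each participant still bids one number, her value of schedule displacement. The platform books a departure time and a fixed route in an acyclic network. At most one crash delays traffic, and independent weather closures call off any ride whose route they hit. For a market of driver–rider pairs, or a single carpool of $k$ members, we approximate the social welfare (net of operating and schedule costs) within $1-\varepsilon$ in fully polynomial time. Yet, under the Exponential Time Hypothesis (ETH), no deterministic truthful policy that runs in polynomial time guarantees *any* positive fraction of that welfare. This holds for one driver and one rider, and with unlimited subsidies. We also determine how much time deterministic truthfulness takes. For input length $N$ and fixed $k$ and $\varepsilon$, time $N^{O(k\log N)}$ suffices for a $1-\varepsilon$ guarantee, while under ETH time $N^{\Omega(k\log N)}$ is needed for any positive guarantee. When $k$ is part of the input, any positive guarantee is NP-hard for such policies. Finally, a platform that deliberately cancels rides at random, with probability at most $\varepsilon$, can be truthful in expectation and recover the $1-\varepsilon$ guarantee in fully polynomial time.

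**Keywords:** carpool matching; schedule displacement; travel uncertainty; truthful reporting; computational complexity

## 1 Introduction

Filling the empty seats of private cars is among the cheapest ways to relieve congestion. A platform that tries to do so must ask commuters to change their schedules, and only the commuters know what a change costs them. Li et al. [2020] elicit this cost with a double auction. Each participant reports her value per unit of schedule displacement, and the platform converts the report into a bid on every possible ride. The best schedule for each pair can be found before the pairs are matched, so the Vickrey–Clarke–Groves (VCG) policy is easy to compute.

That analysis takes travel times as known. Its authors close by asking how rides should be priced when crashes and bad weather disrupt travel, and they suspect that the platform will have to behave quite differently. This paper takes up their question.

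Under uncertainty, planning a ride means weighing a route's cost, its delays and the chance that it is closed. One would expect a good approximation of the best plan to be enough for pricing. With one private number per participant, truthful reporting only requires that a higher bid never bring more displacement. For many classical problems, approximation algorithms have been adjusted to meet such a requirement with little or no loss.

We shall show that here the adjustment is impossible in polynomial time, under standard complexity assumptions. In our model a route is booked in advance in an acyclic network, at most one crash occurs, and a closure on the route calls the ride off. Table 1 lists the results. The upper bounds cover markets of driver–rider pairs ($k=2$) and single carpools of $k$ members. The lower bound needs only a single carpool.

**Table 1:** Guarantees on net social welfare and running times, for input length $N$.

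| Policy | Guarantee | Running time | Proposition |
|---|---|---|---|
| Incentives ignored | $1-\varepsilon$ | $\mathrm{poly}(N,1/\varepsilon)$ | 1 |
| Deterministic and truthful | $1-\varepsilon$ | $(N/\varepsilon)^{O(k\log N)}$ | 2 |
| Deterministic and truthful | any positive fraction | $N^{\Omega(k\log N)}$ is necessary under ETH, for each fixed $k\ge2$ | 5 |
| Truthful in expectation, with random cancellation | $1-\varepsilon$ | $\mathrm{poly}(N,1/\varepsilon)$ | 3 |

The third row is the main result. For deterministic policies, truthfulness turns a welfare problem with a fully polynomial-time approximation scheme (FPTAS) into one with no polynomial-time approximation at all, even with two single-parameter bidders. The second row shows that the time bound is tight up to a constant in the exponent. Under randomized ETH, drawing the route or the departure time by lottery does not help either. The difficulty disappears if crashes or closures are absent, or if only one member of each carpool bids (Proposition 4).

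Section 2 discusses earlier work. Sections 3 and 4 set up the model and approximate its matching problem. Section 5 designs truthful policies, and Section 6 proves the lower bound. Section 7 works through a small example and Section 8 concludes.

## 2 Related studies

Auctions for ridesharing go back at least to Kamar and Horvitz [2009], who adapt the VCG payments of Vickrey [1961], Clarke [1971] and Groves [1973]. Zhao et al. [2015] let commuters hold private probabilities of completing their trips. The obstacle in their model is informational, whereas all probabilities in ours are public. Iwase et al. [2021] give a truthful and budget-balanced ridesharing mechanism that runs in polynomial time, and evaluate its efficiency by experiment.

A second line of work asks whether truthfulness makes approximation harder. With one parameter per agent, it amounts to monotonicity [Myerson, 1981, Archer and Tardos, 2001]. Briest et al. [2011] construct monotone FPTASs for problems such as knapsack. Dughmi and Roughgarden [2010] convert FPTASs for packing problems into mechanisms that are truthful in expectation. Papadimitriou et al. [2008] prove a gap for agents with many parameters. For single-parameter welfare, Chawla et al. [2012] show that black-box conversions lose a polynomial factor, and they describe a gap for an actual optimization problem as an important open question. The closest result is that of Babaioff et al. [2023]. In a single-crossing multi-unit auction, they construct an objective that has a $1/2$-approximation but, under a complexity assumption, no truthful polynomial-time approximation. That objective is artificial, and for welfare in the same domain they give a truthful FPTAS. Our gap concerns welfare itself and is measured against an FPTAS.

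Several of our tools are borrowed. VCG pricing over a restricted range comes from Nisan and Ronen [2007], and the use of random cancellation from Dobzinski and Dughmi [2009]. Chawla et al. [2012, Claim 3.3] change bids one at a time among agents who receive equal allocations. Our Lemma 7 is an approximate version of that argument. Lemma 4 is a variant of the parametric shortest path constructions of Carstensen [1983] and Mulmuley and Shah [2001]; see also Gajjar and Radhakrishnan [2019]. Proposition 2 counts paths by doubling, as in Gusfield [1980], and by cell refinement, as in Mulmuley [1999]. We claim no novelty for these path counts.

In short, the earlier lower bounds above need many parameters per agent, black-box access or an artificial objective. Ours needs none of these, and it comes with a matching algorithm.

## 3 Problem setting

A *candidate carpool* consists of a driver and one or more riders who are dropped off at a common point. Either all of its members travel together or it is not formed. An instance is either a *pair market*, whose candidates are driver–rider pairs, or a *single carpool* with $k\ge2$ members.

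**Definition 1 (Plan).** *Each candidate carpool has a directed acyclic network with link set $E$, leading from its last pick-up point to its drop-off point. A plan $(P,A)$ consists of a route $P$ through this network and a nominal arrival time $A\in\mathbb R$ at the drop-off point.*

Choosing $A$ is the same as choosing the departure time, which we leave unrestricted. Link $e$ has an operating cost $c_e>0$, proportional to its nominal travel time. For any link weights we write, for instance, $c(P)=\sum_{e\in P}c_e$. Member $i$ wishes to be at the drop-off point at time $\tau_i$. For the driver, this is her desired arrival time less the fixed duration of her last leg.

**Assumption 1 (Disruptions).** *Each link $e$ is open with probability $\lambda_e\in(0,1]$, independently of the others. If a link of the booked route is closed, the ride is called off. There is also a finite list of mutually exclusive crashes, independent of the closures. Crash $s$ has probability $p_s$ and delays one specified link by $\Delta_s\ge0$.*

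Thus $P$ is open with probability $\lambda(P)=\prod_{e\in P}\lambda_e$. Let $\Delta(P)$ be its random delay, and define

$$\xi_i(P,A)=\mathbb E\,|A+\Delta(P)-\tau_i|. \tag{1}$$

**Assumption 2 (Valuation).** *Participants are risk neutral and have quasilinear utility. A completed ride gives member $i$ a public value, less $b_i$ times her schedule displacement. The public values of the members add up to $w-c(P)$. A ride that does not take place has value zero. Only $b_i\ge0$ is private.*

Here $w$ is the riders' gross benefit less the cost of the driver's fixed legs. The surplus of a plan whose route is open, and the social welfare of the plan, are

$$a(P,A;b)=w-c(P)-\sum_i b_i\,\xi_i(P,A),\qquad W(P,A;b)=\lambda(P)\,a(P,A;b). \tag{2}$$

With one rider, one link and no disruptions, $W$ is the pair welfare $a_{ij}$ of Li et al. [2020]. All inputs are rational, $N$ is their total binary length, and logarithms are to base 2.

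## 4 Carpool matching problem

The CaMa problem is to book disjoint candidate carpools, with one plan each, so as to maximize the sum of their welfare. Its optimal value $V^*$ is nonnegative because the platform may book nothing. A *policy* maps the public data and the bids to bookings and payments. It may randomize, and payments may depend on the realized disruptions.

**Definition 2 (Properties of a policy).** *A policy is*

- ***incentive compatible (IC)*** *if truthful bidding maximizes each participant's expected utility, whatever the others bid;*
- ***universally IC*** *if it is IC for every outcome of its own random draws;*
- ***individually rational (IR)*** *if truthful bidding gives nonnegative expected utility;*
- ***$\rho$-efficient*** *if its expected welfare is always at least $\rho V^*$;*
- ***viable*** *if its expected welfare is positive whenever $V^*>0$;*
- ***firm*** *if, at each bid profile, each carpool is booked with probability 0 or 1.*

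Every positive guarantee implies viability, however fast it decays with $N$. Deterministic policies are firm, but a firm policy may also draw its plans by lottery.

**Lemma 1 (Property of optimal arrival time).** *Let $\mathcal A$ consist of all times $\tau_i$ and $\tau_i-\Delta_s$. For every $P$ and $b\ge0$, some $A\in\mathcal A$ maximizes $a(P,A;b)$. For fixed $A$, the surplus is a route-independent term plus a sum of link weights, all affine in $b$.*

**Proof:** The function $A\mapsto\sum_i b_i\xi_i(P,A)$ is nonnegative, convex and piecewise linear, with all its kinks in $\mathcal A$. It therefore has a minimizer in $\mathcal A$. Since crashes are mutually exclusive,

$$\xi_i(P,A)=|A-\tau_i|+\sum_{e\in P}d_{ie}(A),\qquad d_{ie}(A)=\sum_{s\text{ on }e}p_s\big(|A+\Delta_s-\tau_i|-|A-\tau_i|\big). \tag{3}$$

Substituting into (2) gives the second claim. □

Let $1/\varepsilon\ge2$ be an integer and put $\theta=1-\varepsilon/|E|$. Let $\nu_e$ be the least nonnegative integer with $\theta^{\nu_e}\le\lambda_e$, so that $\theta^{\nu_e}\ge\theta\lambda_e$. Define $\hat\lambda(P)=\theta^{\nu(P)}$ and $\hat W=\hat\lambda a$. Then

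$$(1-\varepsilon)\lambda(P)\le\hat\lambda(P)\le\lambda(P). \tag{4}$$

**Proposition 1.** *In time polynomial in $N$ and $1/\varepsilon$, one can maximize $\hat W$ exactly for each candidate carpool, and find bookings with welfare at least $(1-\varepsilon)V^*$.*

**Proof:** We have $\nu_e\le1+(|E|/\varepsilon)\ln(1/\lambda_e)$, which is polynomially bounded. Form an *expanded network* with nodes $(v,j)$ for $0\le j\le\sum_e\nu_e$, in which each link $e=(v,v')$ joins $(v,j)$ to $(v',j+\nu_e)$. Its paths from (origin, $0$) to (drop-off, $j$) are the routes with $\nu(P)=j$.

For each $j$ and $A\in\mathcal A$, maximizing $a$ over these routes is a longest path problem in an acyclic network, by Lemma 1. The best of the resulting plans maximizes $\hat W$. If the carpool's optimal welfare $W^*$ is positive, (4) shows that this plan has $W\ge\hat W\ge(1-\varepsilon)W^*$. In a pair market, finish with a maximum-weight bipartite matching. Book a single carpool if its plan has positive welfare. □

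## 5 Pricing policies ensuring truthful reporting

### 5.1 VCG pricing on a menu

A *menu* for a carpool is a set of options that does not depend on the bids. An option is a plan together with a probability of booking it.

**Algorithm 1** Menu pricing policy

1. For each candidate carpool, find the option with the highest expected welfare at the reported bids.
2. Select disjoint carpools that maximize the total $V$ of these values, and carry out their options.
3. For each participant $i$, find the corresponding maximum $V_{-i}$ over carpools that exclude her.
4. Pay her $V-V_{-i}$ less her reported expected value for the selected outcome.

**Lemma 2.** *Algorithm 1 is IC and IR. It is $\rho$-efficient if, at all bids, each carpool with optimal welfare $W^*>0$ has an option worth at least $\rho W^*$.*

**Proof:** The expected utility of $i$ is the welfare of the selected outcome, evaluated at her true value and the others' bids, less $V_{-i}$. Her bid affects neither $V_{-i}$ nor the menus. A truthful bid therefore maximizes her utility, which then equals $V-V_{-i}\ge0$. For efficiency, replace each plan of positive welfare in an optimal solution by that carpool's best option. □

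### 5.2 Deterministic pricing

**Proposition 2.** *There is a deterministic, IC, IR and $(1-\varepsilon)$-efficient policy with running time $(N/\varepsilon)^{O(k\log N)}$, where $k=2$ in a pair market.*

**Proof:** By Lemma 2 and (4), it suffices to list a set of plans that contains a maximizer of $\hat W$ for every $b$. Each is offered with booking probability 1.

Fix $A\in\mathcal A$, and let $n'=\mathrm{poly}(N/\varepsilon)$ bound the numbers of nodes and links of the expanded network. In round $d$ we partition $\mathbb R^k$ into polyhedral cells. For each ordered pair of nodes joined by a path of at most $2^d$ links, a cell stores one such path that is longest throughout the cell. Empty paths are allowed.

In round 0, partition $\mathbb R^k$ by the signs of all differences between link weights. In round $d+1$, a longest path can be formed from two stored paths that meet at one of at most $n'$ nodes. We therefore split each cell by the signs of the at most $n'^4$ differences between competing candidates. These differences are affine in $b$.

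Any $H$ affine functions on $\mathbb R^k$ have at most $(2H+1)^k$ sign patterns. These can be listed by linear programming, adding one function at a time. Each round thus multiplies the number of cells by $n'^{O(k)}$, and $\lceil\log|E|\rceil$ rounds cover all routes. The menu consists of the stored routes, over all final cells, all $j$ and all $A\in\mathcal A$. □

### 5.3 Pricing in polynomial time

**Proposition 3.** *There is an IC, IR and $(1-\varepsilon)$-efficient policy with running time polynomial in $N$ and $1/\varepsilon$. Its only random step is to cancel each selected ride with a rational probability of at most $\varepsilon$.*

**Proof:** Offer every plan $(P,A)$ with booking probability $\hat\lambda(P)/\lambda(P)$, which lies in $[1-\varepsilon,1]$ by (4). The expected welfare of this option is exactly $\hat W$. Proposition 1 finds the best option, and Lemma 2 applies. □

Random cancellation is not needed if any one of three features of the model is removed.

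**Proposition 4.** *There is a deterministic, IC, IR and $(1-\varepsilon)$-efficient policy with running time polynomial in $N$ and $1/\varepsilon$ if (i) there are no closures, or (ii) there are no crashes, or (iii) in each candidate carpool only one member's $b_i$ is private.*

**Proof:** See Appendix A. □

## 6 Lower bound for truthful pricing

We reduce from Subset Sum: given $\ell$ nonnegative integers and a nonnegative integer $T$, decide whether some of the integers add up to $T$. The plan of the proof is as follows. A solution corresponds to a route that, at certain bids, is the only route worth taking, so a viable policy must book it there. We cannot compute those bids. However, truthful reporting forces the policy to keep booking solution routes while the bids are lowered to a profile that we can compute.

**Lemma 3.** *Let $x_i=\lambda(P)\xi_i(P,A)$ if participant $i$ is booked on plan $(P,A)$, and $x_i=0$ if she is not booked. Under an IC policy, $\mathbb E x_i$ is nonincreasing in her bid. Under a universally IC policy, so is $x_i$ for each outcome of the policy's draws.*

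**Proof:** Fix the other bids. If her value is $b$ and she bids $b'$, her expected utility has the form $u(b')-b\,\mathbb Ex_i(b')$. Adding the two IC constraints between $b$ and $b'$ gives $(b-b')(\mathbb Ex_i(b)-\mathbb Ex_i(b'))\le0$. For the second claim, fix the draws first. □

**Lemma 4 (Digit network).** *For each $m\ge1$ one can construct, in time $2^{O(m)}$, a layered acyclic network with at most $2^{4m}$ links and integer link weights $f_e$ and $y_e\ge0$ of $O(m^3)$ bits. The links in $m$ marked layers carry labels in $\{0,\dots,2^m-1\}$. For every sequence $\sigma$ of $m$ labels, there are a route $P_\sigma$ with those labels and a rational $t\in[0,1]$ such that*

$$f(P)-t\,y(P)\ge f(P_\sigma)-t\,y(P_\sigma)+1\qquad\text{for all }P\ne P_\sigma. \tag{5}$$

**Proof:** See Appendix B. □

### 6.1 Construction of the carpool

Let $g=k-1$, and consider a Subset Sum instance with $\ell=gm^2$ integers. Split them into blocks $(h,l)$ of $m$ integers each, where $1\le h\le g$ and $1\le l\le m$. Through its binary digits, a label selects a subset of a block.

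*Network.* An access link, with $f_e=y_e=0$, is followed by $g$ copies of the digit network in series. If link $e$ lies in marked layer $l$ of copy $h$, let $r_e$ be the sum of the subset of block $(h,l)$ that its label selects. On all other links let $r_e=0$. Every $r(P)$ is then the sum of a subset of the given integers. Call $P$ a *solution route* if $r(P)=T$. Write $y_h(P)$ for the part of $y(P)$ that lies in copy $h$.

*Constants.* Fix a rational $\rho\in(0,1]$ and set

$$M=1+T+\sum_e(|f_e|+y_e+r_e),\qquad \gamma=\frac1{1000M^3},\qquad \zeta=\frac{\gamma^2}{1000},$$

$$\omega=\frac{\rho\zeta}{k},\qquad \eta=\frac\omega g,\qquad R=\frac{\omega}{3k},\qquad \kappa=\frac{R\eta}{26M}.$$

Put $z(P)=\gamma(r(P)-T)$, so that $|z(P)|\le\gamma M\le1/1000$.

*Members.* They are numbered $0,\dots,g$ and have $\tau_i=i\eta$. The reference bids are $b^\circ_0=4g+3$ and $b^\circ_i=1$ for $i\ge1$. Let $\mathcal B$ be the box of bids with $|b_i-b^\circ_i|\le R$ for all $i$, and let $\underline b$ be its lowest corner.

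*Closures.* Set $\lambda_e=1-\gamma r_e+(\gamma r_e)^2/2$. Every route is open with probability at least $1-\gamma M\ge0.999$.

*Crashes.* The access link is delayed by 8 with probability $(1-\gamma T)/8$. A link $e$ in copy $h$ is delayed by 8 with probability $\gamma r_e/8$, and by $h\eta$ with probability $y_e/(16M)$. Over the whole network these probabilities add up to at most $1/4$.

*Costs.* Using (3), set $c_e=C+\kappa f_e-\sum_i b^\circ_i d_{ie}(0)$, where $C$ is the least positive integer that makes all costs positive. All routes have the same number $J$ of links. Setting $w=CJ+\sum_i b^\circ_i\tau_i$ gives

$$a(P,0;b^\circ)=-\kappa f(P). \tag{6}$$

Finally, define the *score* $q(P)=\lambda(P)(1+z(P))$, and let $q^*=e^{-\gamma T}$. The next lemma says that the score identifies solution routes, that every member's $x_i$ is close to the score, and that shifting the arrival time is costly.

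**Lemma 5.** *For every plan $(P,A)$:*

1. *$|q(P)-q^*|\le\zeta$ if $P$ is a solution route, and $0\le q(P)\le q^*-300\zeta$ otherwise;*
2. *$|\lambda(P)\xi_i(P,A)-q(P)|\le\lambda(P)|A|+2\omega$ for every member $i$;*
3. *$a(P,A;b)\le a(P,0;b)-|A|\le\omega-|A|$ for every $b\in\mathcal B$.*

**Proof:** See Appendix C. □

**Lemma 6.** *If the Subset Sum instance is solvable, there are a solution route $P^*$ and rational bids $b^*\in\mathcal B$ such that $a(P^*,0;b^*)=\kappa\omega$ and $a(P,0;b^*)\le-\kappa/2$ for all $P\ne P^*$.*

**Proof:** See Appendix D. □

### 6.2 Consequence of truthful reporting

**Lemma 7.** *Suppose the Subset Sum instance is solvable. Let a policy be either (a) firm, viable and IC, in which case we take $\rho=1$, or (b) universally IC and $\rho$-efficient. Then at the bids $\underline b$ it books a solution route with probability at least $\rho/2$.*

**Proof:** Start from $b^{(0)}=b^*$. For $j=1,\dots,k$, obtain $b^{(j)}$ by lowering the bid of member $j-1$ to $\underline b_{j-1}$, so that $b^{(k)}=\underline b$. All these profiles lie in $\mathcal B$. The plan $(P^*,0)$ has positive welfare at each of them, because lowering a bid cannot reduce its surplus. The policy's expected welfare is therefore positive at each of them.

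Run the policy at every $b^{(j)}$ with the same random draws. If it books $(P,A)$ at $b^{(j)}$, put $Q_j=q(P)$ and $Z_j=\lambda(P)|A|+2\omega$. If it books nothing, put $Q_j=0$ and $Z_j=2\omega$.

By Lemma 5(3), the welfare at $b^{(j)}$ is at most $3\omega-Z_j$, so $\mathbb EZ_j\le3\omega$. By Lemma 5(2), every member's $x_i$ at $b^{(j)}$ is within $Z_j$ of $Q_j$. Applying Lemma 3 to member $j-1$ gives

$$Q_j\ge Q_{j-1}-Z_{j-1}-Z_j. \tag{7}$$

This holds in expectation in case (a), and for every outcome of the draws in case (b). The total error $Z=\sum_{j=1}^k(Z_{j-1}+Z_j)$ has $\mathbb EZ\le6k\omega=6\rho\zeta$.

**Case (a).** A firm and viable policy books the ride with certainty at every $b^{(j)}$. By Lemmas 5(3) and 6, welfare at $b^*$ is at most $\kappa\omega$ on route $P^*$ and at most $-\kappa/3$ on any other route. Since expected welfare is positive, the other routes have total probability at most $3\omega$. As $q(P^*)\le1$ and $\omega\le\zeta/2$,

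$$\mathbb EQ_0\ge q(P^*)-3\omega\ge q^*-3\zeta.$$

Summing (7) gives $\mathbb EQ_k\ge q^*-9\zeta$. If the route booked at $\underline b$ fails to be a solution route with probability $p$, Lemma 5(1) gives $\mathbb EQ_k\le q^*+\zeta-301\zeta p$. Hence $p\le10/301<1/2$.

**Case (b).** At $b^*$ only route $P^*$ can yield positive welfare, so the policy books it with probability at least $\rho$. By Markov's inequality, $Z>12\zeta$ has probability at most $\rho/2$. With probability at least $\rho/2$ we therefore have $Q_k\ge q(P^*)-12\zeta\ge q^*-13\zeta$. By Lemma 5(1), the policy then books a solution route. □

ETH asserts that, for some $c'>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{c'n})$. Together with the sparsification lemma of Impagliazzo et al. [2001] and the textbook reduction to Subset Sum, it yields a constant $c_0>0$ such that Subset Sum with $\ell$ integers of $O(\ell)$ bits cannot be solved in time $O(2^{c_0\ell})$. Randomized ETH gives the same conclusion for bounded-error algorithms. The main result now follows.

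**Proposition 5.** *Consider single carpools in which every route is open with probability at least $0.999$, and allow arbitrary payments.*

1. *Under ETH there is an absolute constant $c>0$ such that, for every fixed $k\ge2$, no deterministic, viable and IC policy for carpools of $k$ members runs in time $O(N^{ck\log N})$.*
2. *Unless $\mathrm P=\mathrm{NP}$, no deterministic, viable and IC policy runs in polynomial time when $k$ is part of the input.*
3. *Under randomized ETH and $\mathrm{NP}\ne\mathrm{RP}$ respectively, both statements extend to firm, viable and IC policies, and to universally IC policies that are $\rho$-efficient for a constant $\rho>0$.*

**Proof:** Given a Subset Sum instance, build the carpool of Section 6.1 and run the policy at $\underline b$. Answer yes exactly when it books a solution route. A yes answer is always correct. By Lemma 7, a solvable instance is accepted with probability at least $\rho/2$, and hence with certainty if the policy is deterministic. For a randomized policy, $O(1/\rho)$ repetitions give bounded one-sided error.

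For the second statement, take $m=1$ and $k=\ell+1$. The construction then takes polynomial time.

For the first, fix $k$ and take an instance with $\ell_0$ integers of $O(\ell_0)$ bits. Let $m$ be the least integer with $gm^2\ge\ell_0$, and pad the instance with zeros to $\ell=gm^2$ integers. The construction takes time $2^{O(m)}$, and $N\le2^{4m}\,\mathrm{poly}(\ell)$. For large $\ell_0$ we have $\ell\le2\ell_0$ and $N\le2^{5m}$. Since $k\le2g$,

$$N^{ck\log N}\le2^{25ckm^2}\le2^{50c\ell}\le2^{100c\ell_0}.$$

With $c=c_0/200$, a policy this fast would contradict ETH. The same two choices of parameters prove the third statement. □

A single driver and rider form a pair market. Under ETH, Propositions 2 and 5 therefore place the time needed for deterministic truthful pricing of pair markets at $N^{\Theta(\log N)}$, for every fixed guarantee in $(0,1)$.

## 7 Illustrative example

A small example shows how a good approximation can violate truthful reporting, and how cancellation repairs it. A driver and a rider both have $\tau_i=0$. Let $w=50$, and let $B$ be the sum of their bids. There are two parallel routes, described in Table 2, and $A=0$ is optimal on both.

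**Table 2:** Routes in the example.

| Route | $\lambda$ | Crash probability | Delay | Cost | Surplus $a$ | $x_i$ |
|---|---|---|---|---|---|---|
| 1 | 1 | 0.1 | 100 | 20 | $30-10B$ | 10 |
| 2 | 0.95 | 0.1 | 102 | 19.6 | $30.4-10.2B$ | 9.69 |

Consider the rule that ignores closures and books the route with the larger surplus, provided it is positive. This rule is $0.95$-efficient. As $B$ rises through 2, it switches from route 2 to route 1, and $x_i$ rises from 9.69 to 10. By Lemma 3, no payments make it truthful.

Now let the platform cancel route 1 with probability 0.05. The switch lowers $\mathbb Ex_i$ from 9.69 to 9.5, and Algorithm 1 supplies truthful payments. With two routes, the platform could instead maximize $W$ exactly. Proposition 5 shows that, under ETH, no deterministic repair is fast on general networks.

## 8 Conclusions

We examined carpool pricing with pre-booked routes in acyclic networks, at most one crash, and independent closures. Net social welfare has an FPTAS in this model. A deterministic truthful policy can match its guarantee in time $N^{O(k\log N)}$ for fixed $\varepsilon$. Under ETH, the exponent cannot be improved beyond a constant factor, even if the policy only has to produce positive welfare whenever that is possible. Thus, under randomized ETH, a fast, truthful and viable platform must sometimes discard a worthwhile ride at random. An arbitrarily small constant cancellation probability is enough.

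The lower bound concerns exact truthfulness and multiplicative guarantees. Its instances are marginal rides, whose net surplus is tiny compared with their gross benefit, so it does not exclude small additive losses. It also depends on the route being fixed before closures are known. Our truthful policies, like VCG, may run a deficit. Additive guarantees, costly rerouting and deficit control under uncertainty are natural subjects for further work.

## References

A. Archer and É. Tardos. Truthful mechanisms for one-parameter agents. In *FOCS*, 2001.

M. Babaioff, S. Dobzinski, and S. Ron. On the computational complexity of mechanism design in single-crossing settings. In *ACM EC*, 2023.

P. Briest, P. Krysta, and B. Vöcking. Approximation techniques for utilitarian mechanism design. *SIAM Journal on Computing*, 40(6), 2011.

P. J. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan, 1983.

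S. Chawla, N. Immorlica, and B. Lucier. On the impossibility of black-box transformations in mechanism design. arXiv:1109.2067. Conference version in *STOC*, 2012.

E. H. Clarke. Multipart pricing of public goods. *Public Choice*, 11(1), 1971.

S. Dobzinski and S. Dughmi. On the power of randomization in algorithmic mechanism design. In *FOCS*, 2009.

S. Dughmi and T. Roughgarden. Black-box randomized reductions in algorithmic mechanism design. In *FOCS*, 2010.

K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *FOCS*, 2019. arXiv:1811.05115.

T. Groves. Incentives in teams. *Econometrica*, 41(4), 1973.

D. Gusfield. *Sensitivity analysis for combinatorial optimization*. PhD thesis, University of California, Berkeley, 1980.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

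T. Iwase, S. Stein, and E. H. Gerding. A polynomial-time, truthful, individually rational and budget balanced ridesharing mechanism. In *IJCAI*, 2021.

E. Kamar and E. Horvitz. Collaboration and shared plans in the open world: Studies of ridesharing. In *IJCAI*, 2009.

R. Li, Y. Nie, and X. Liu. Pricing carpool rides based on schedule displacement. SSRN 3529517, 2020.

K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM Journal on Computing*, 28(4), 1999.

K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63(2), 2001.

R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

N. Nisan and A. Ronen. Computationally feasible VCG mechanisms. *Journal of Artificial Intelligence Research*, 29, 2007.

C. Papadimitriou, M. Schapira, and Y. Singer. On the hardness of being truthful. In *FOCS*, 2008.

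W. Vickrey. Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance*, 16(1), 1961.

D. Zhao, S. D. Ramchurn, and N. R. Jennings. Incentive design for ridesharing with uncertainty. arXiv:1505.01617, 2015.

## A Proof of Proposition 4

**Proof:** In each case we describe a menu of plans, booked with probability 1, and apply Lemma 2.

**Case (i).** Here $\hat W=W$, so Proposition 1 optimizes over the menu of all plans.

**Case (ii).** The link weights $-c_e$ do not depend on the bids. Offer one cheapest route for each value of $\nu(P)$, with every $A\in\mathcal A$. This menu has polynomial size and always contains a maximizer of $\hat W$.

**Case (iii).** Let $b\ge0$ be the carpool's one private value and let $\hat V(b)=\max\{0,\max\hat W\}$. By Lemma 1, this is a maximum of finitely many nonincreasing affine functions whose coefficients have polynomial length. Count 0 as a breakpoint. We can then compute an integer $\Lambda=\mathrm{poly}(N/\varepsilon)$ from the public data such that:

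- the breakpoints lie below $2^\Lambda$ and are more than $2^{-\Lambda}$ apart;
- the value of $\hat V$ at a breakpoint is either 0 or in $[2^{-\Lambda},2^\Lambda]$.

Beyond its last breakpoint, $\hat V$ equals a constant $v_\infty$. Put a plan that maximizes $\hat W$ at $b=2^\Lambda$ in the menu.

Let $v_j=2^{-\Lambda-1}(1+\varepsilon)^j$ for $j\ge0$. For each of the polynomially many $v_j\in(v_\infty,\hat V(0)]$, the equation $\hat V(b)=v_j$ has a unique solution $\beta_j$. Bisection locates it in an interval of length $2^{-\Lambda}$, which contains at most one breakpoint. One endpoint is therefore interior to a linear piece that contains $\beta_j$, and a maximizer of $\hat W$ at that endpoint is also a maximizer at $\beta_j$. Add a maximizer for each endpoint to the menu.

Suppose $\hat V(b)\ge v_0$, and take the largest $v_j\le\hat V(b)$. If $v_j\le v_\infty$, the first plan has $\hat W\ge v_j$ at $b$. Otherwise $b\le\beta_j$, and the plan for $\beta_j$ has $\hat W\ge v_j$ at $b$. If instead $0<\hat V(b)<v_0$, then $b$ and $\beta_0$ are interior to the same piece, so the plan for $\beta_0$ attains $\hat V(b)$.

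By (4), the policy is $(1-\varepsilon)/(1+\varepsilon)$-efficient. Running it with $\varepsilon/2$ proves the claim. □

## B Proof of Lemma 4

**Proof:** Let $n=2^m$. The nodes are the pairs $(j,U)$ with $0\le j\le n-1$ and $0\le U\le j(n-1)$. For each $u\in\{0,\dots,n-1\}$, layer $j$ has a link labelled $u$ from $(j-1,U)$ to $(j,U+u)$. The origin is $(0,0)$. After the weights are assigned, all nodes with $j=n-1$ are merged into the destination. There are at most $n^4$ links. A route is a label sequence $(u_1,\dots,u_{n-1})$, and its link in layer $j$ determines both $u_j$ and $U_j=u_1+\dots+u_j<n^2$.

Say that layer $j$ has *level* $l(j)=l$ if $j$ is an odd multiple of $2^{l-1}$. The $l$-th marked layer is $j=2^{l-1}$. Put $D=4n$ and $K=9n^3D^m$. For a layer $j$ of level $l$, define

$$\psi_j=D^{-l}u_j^2-2tu_j+2\sum_{i=1}^{l-1}D^{-i}\big(U_{j+2^{i-1}}\,u_{j+2^{i-1}}-U_{j-2^{i-1}}\,u_{j-2^{i-1}}\big),$$

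and let $F=2D^m\sum_jK^{m-l(j)}\psi_j$. Each monomial depends on a single link. Hence $F=f(P)-t\,y(P)$ for integer link weights of $O(m^3)$ bits, with $y_e\ge0$.

Given $\sigma$, let $t=\sum_{l=1}^m\sigma_lD^{-l}\in[0,1/4]$, and let $P_\sigma$ have $u_j=\sigma_{l(j)}$ for all $j$. On every route,

$$|\psi_j|\le \frac n4+\frac n2+\frac{2n^3}{D-1}\le2n^2. \tag{8}$$

Take a layer $j$ of level $l$, and consider the routes whose labels agree with $P_\sigma$ on all levels below $l$. For $i<l$, the layers $j\pm2^{i-1}$ have level $i$, and every layer between them other than $j$ has level below $l$. The $i$-th bracket in $\psi_j$ therefore equals $\sigma_iu_j$ plus a constant that depends only on $\sigma$. On these routes,

$$\psi_j=D^{-l}(u_j-\sigma_l-\phi)^2+\text{constant},\qquad \phi=\sum_{i>l}\sigma_iD^{l-i}\in[0,1/4]. \tag{9}$$

The label $u_j=\sigma_l$ minimizes (9), and any other label adds at least $D^{-l}(1-2\phi)\ge D^{-l}/2$.

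Now let $P\ne P_\sigma$, and let $l$ be the lowest level at which their labels differ. By (9), the terms $\psi_j$ of lower level are equal on the two routes. Those of level $l$ are no smaller on $P$, and one is larger by at least $D^{-l}/2$. Together they contribute at least $K^{m-l}$ to $F(P)-F(P_\sigma)$. If $l=m$, this proves (5). If $l<m$, then by (8) the higher levels subtract at most

$$2D^m\cdot n\cdot4n^2K^{m-l-1}=\tfrac89K^{m-l}.$$

What remains is at least $K/9\ge1$. □

## C Proof of Lemma 5

**Proof:** (1) Taylor's theorem gives $|\lambda_e-e^{-\gamma r_e}|\le(\gamma r_e)^3/6$. All these factors lie in $[0,1]$, so

$$|\lambda(P)-e^{-\gamma r(P)}|\le(\gamma M)^3/6=\zeta/6.$$

Writing $z=z(P)$, it follows that $q(P)$ is within $\zeta$ of $q^*e^{-z}(1+z)$. A solution route has $z=0$. Any other route has $\gamma\le|z|\le1/1000$, and therefore

$$1-e^{-z}(1+z)=\int_0^zue^{-u}\,du\ge0.49\gamma^2=490\zeta.$$

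Since $q^*\ge0.999$, its score is at most $q^*-300\zeta$. Scores are positive by definition.

(2) Route $P$ is delayed by 8 with probability $(1+z(P))/8$, and by $h\eta\le\omega$ with probability $y_h(P)/(16M)$. Hence

$$1+z(P)\le\xi_0(P,0)\le1+z(P)+\omega. \tag{10}$$

By (1), $|\xi_i(P,A)-\xi_0(P,0)|\le|A|+\tau_i\le|A|+\omega$. Combining the two bounds and multiplying by $\lambda(P)\le1$ proves the claim.

(3) The delay is zero with probability at least $3/4$, and $\tau_0=0$. Thus

$$\xi_0(P,A)-\xi_0(P,0)\ge\tfrac34|A|-\tfrac14|A|=|A|/2.$$

For $i\ge1$ we have $\xi_i(P,A)-\xi_i(P,0)\ge-|A|$. Throughout $\mathcal B$,

$$b_0/2-\sum_{i\ge1}b_i\ge(2g+1)-2g=1,$$

which gives the first inequality. For the second, the bounds in part (2) give $\xi_i(P,0)\le2$. By (6), $a(P,0;b)\le\kappa M+2kR\le3kR=\omega$. □

## D Proof of Lemma 6

**Proof:** A solution of the Subset Sum instance specifies a label for each block. For each copy $h$, Lemma 4 supplies a route with these labels and a parameter $t_h\in[0,1]$. Together with the access link, these routes form a solution route $P^*$. Any other route differs from $P^*$ in some copy, so (5) gives

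$$f(P)-\sum_ht_hy_h(P)\ge f(P^*)-\sum_ht_hy_h(P^*)+1\qquad(P\ne P^*). \tag{11}$$

Abbreviate $\xi_i(P)=\xi_i(P,0)$. For $1\le i\le g$, no delay lies strictly between $\tau_{i-1}$ and $\tau_i$. Therefore

$$\frac{\xi_i(P)-\xi_{i-1}(P)}{\eta}=1-2\Pr[\Delta(P)\ge i\eta]=\frac{3-z(P)}4-\frac1{8M}\sum_{h\ge i}y_h(P).$$

Put $t_0=0$ and define

$$L(P)=\frac{8M}\eta\sum_{i=1}^g(t_i-t_{i-1})\big(\xi_i(P)-\xi_{i-1}(P)\big)=2Mt_g\big(3-z(P)\big)-\sum_ht_hy_h(P). \tag{12}$$

Then $|f(P)+L(P)|\le9M$. Choose the rational number $\mu$ for which

$$f(P^*)+L(P^*)+\mu\,\xi_0(P^*)=-\omega.$$

Since $z(P^*)=0$, (10) gives $\xi_0(P^*)\ge1$, and so $|\mu|\le10M$.

By the first expression in (12), $L+\mu\xi_0=\sum_i\chi_i\xi_i$ for rational coefficients $\chi_i$ that do not depend on the route. They satisfy $|\chi_i|\le16M/\eta+10M\le26M/\eta$. Hence $b^*=b^\circ+\kappa\chi$ lies in $\mathcal B$, and (6) gives

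$$a(P,0;b^*)=-\kappa\big(f(P)+L(P)+\mu\,\xi_0(P)\big).$$

For $P=P^*$ this equals $\kappa\omega$. For $P\ne P^*$, combine (10)–(12) with $|z(P)|\le\gamma M$ to obtain

$$f(P)+L(P)+\mu\,\xi_0(P)\ge-\omega+1-2M\cdot\gamma M-10M(\gamma M+\omega)\ge\tfrac12.$$

Thus $a(P,0;b^*)\le-\kappa/2$. □
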